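# TRANSFORMING CHOQUET CAPACITIES INTO SYMMETRIC CAPACITIES

Claude

*Autonomous unpublished manuscript*

The probability integral transform carries a nonatomic probability to Lebesgue measure. We ask whether a Borel map can likewise carry a Choquet capacity on $[0,1]$ to a nearly symmetric one. For every regular, atomless, 2-alternating capacity and every $\varepsilon>0$, we construct an image that is within $\varepsilon$ of a symmetric capacity on all sets of measure at least $\varepsilon$, and on all sets if the capacity is absolutely continuous. For coherent capacities this fails. Using the Odell–Schlumprecht distortion theorem, we construct for each $\varepsilon\in(0,1)$ a coherent capacity, generated by bounded densities, every image of which gives capacity 1 to one set of measure $\varepsilon$ and capacity at most $2\varepsilon$ to another.

*Key words and phrases.* Choquet capacities, distortion problem, probability integral transform, symmetric capacities, 2-alternating capacities, upper probabilities.

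## 1. Introduction.

Write $\mathcal B$ for the Borel sets of $\Omega=[0,1]$ and $\mu$ for Lebesgue measure. By a *capacity* we mean a nondecreasing function $C:\mathcal B\to[0,1]$ that vanishes at $\emptyset$. It is *coherent* if it is the upper envelope of a nonempty set of probability measures. It is *2-alternating* if

$$C(A\cup B)+C(A\cap B)\le C(A)+C(B),\qquad A,B\in\mathcal B. \tag{1}$$

It is *symmetric*, with *distribution function* $F$, if $C(A)=F(\mu(A))$ for all nonempty $A$.

Kadane and Wasserman (1996), continuing Wasserman and Kadane (1992), identified the distribution functions of the symmetric, coherent capacities and studied their extreme points. They motivate the class by noting that the usual neighborhoods of a prior become symmetric after the integral transform of that prior. This suggests a question that seems not to have been asked: is there an integral transform for a capacity that is not given as a neighborhood of any prior?

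The *image* of $C$ under a Borel map $U:\Omega\to\Omega$ is the capacity $B\mapsto C(U\in B)$. The map need not be one-to-one. We call $C$ *symmetrizable* if, for every $\varepsilon>0$, there is a $U$ such that

$$|C(U\in A)-C(U\in B)|\le\varepsilon\quad\text{whenever }\mu(A)=\mu(B)\ge\varepsilon. \tag{2}$$

In robustness, such a $U$ is a parameter whose marginal upper probability is nearly symmetric. In decision theory it is a roulette wheel found inside the state space: bets on it are ranked, nearly, by one probability, as in the small worlds of Chew and Sagi (2008).

We use three side conditions. A capacity is *regular* if it is continuous along increasing sequences of Borel sets and along decreasing sequences of compact sets, as in Huber and Strassen (1973). It is *atomless* if $C(O\setminus\{\omega\})=C(O)$ for every open set $O$ and every point $\omega$. For a probability this is the usual notion, but it also admits contamination and total variation neighborhoods of $\mu$, in which points have positive capacity. Finally, $C$ is *absolutely continuous* if there is a nonatomic probability $P$ such that $C(A)\to0$ as $P(A)\to0$. Coherent capacities and 2-alternating capacities satisfy $|C(A)-C(B)|\le C(A\triangle B)$, so for them absolute continuity implies the other two conditions.

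We show that every regular, atomless, 2-alternating capacity is symmetrizable. A coherent capacity need not be, even if it is generated by densities that are uniformly close to 1.

The closest earlier results are finite. By Lyapunov's theorem, finitely many nonatomic probabilities have a common uniformly distributed random variable [Dubins and Spanier (1961)], so their upper envelope has a symmetric image. The group of measure-preserving transformations is extremely amenable [Giordano and Pestov (2002)]. It follows that any capacity that is uniformly continuous in the metric $\mu(A\triangle B)$ is nearly symmetric on the unions of a suitable partition into $n$ sets of equal measure, for each $n$. Our results show that the finite partition can be replaced by a whole nonatomic $\sigma$-field under (1), but not under coherence alone. Bartošová et al. (2025) found a related failure of an infinite Ramsey property for pairs in the countable atomless Boolean algebra, a setting with no measure and no continuity requirement.

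Section 2 constructs the transform for 2-alternating capacities (Theorem 2.1) and shows that its distribution function is the largest attainable (Corollary 2.1). Section 3 constructs families of uniform random variables such that every nonatomic sub-$\sigma$-field contains a member of each family, while members of different families are nearly independent (Theorem 3.1). Section 4 uses these families to place, under any continuous, coherent distribution function vanishing at 0, a coherent capacity whose asymmetry no transformation can appreciably reduce (Theorem 4.1). Section 5 lists some open questions.

## 2. The 2-alternating case.

For a capacity $C$ and $t\in[0,1]$, define

$$F_C(t)=\sup\ \mathbb E\,C\Big(\bigcup_{i\in I}A_i\Big). \tag{3}$$

The supremum is over finite Borel partitions $A_1,\dots,A_m$ of $\Omega$, and the random set $I$ contains each index independently with probability $t$.

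**THEOREM 2.1.** *Let $C_1,\dots,C_r$ be regular, atomless, 2-alternating capacities and let $\varepsilon>0$. Each $F_{C_j}$ is nondecreasing and concave, and there is a Borel map $U:\Omega\to\Omega$ such that*

$$|C_j(U\in B)-F_{C_j}(\mu(B))|\le\varepsilon \tag{4}$$

*for all $j$ and all $B\in\mathcal B$ with $\mu(B)\ge\varepsilon$. The map can be chosen so that (4) holds for all $B\in\mathcal B$ whenever $C_j$ is absolutely continuous.*

We shall choose the binary digits of $U$ at random, each on a much finer scale than the last. This requires some notation and four lemmas, in which $C$ is one capacity satisfying the hypotheses. Applying (1) to $T\cup K$ and $A$ gives

$$C(T\cup A)-C(T\cup K)\le C(A)-C(K),\qquad K\subset A. \tag{5}$$

Let $\Gamma=\{0,1\}^{\mathbb N}$, with coin-tossing measure $\lambda$, and let $\beta(z)=\sum z_k2^{-k}$. Fix a Borel choice $\sigma:\Omega\to\Gamma$ of binary expansion. A *cell of level $n$* is a subset of $\Gamma$ obtained by fixing the first $n$ coordinates, and $D_n(z)$ is the one containing $z$. For clopen $E\subset\Gamma$, put

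$$E^\circ=\Omega\setminus\beta(\Gamma\setminus E),\qquad c(E)=C(E^\circ).$$

Thus $E^\circ$ is the open set of points all of whose expansions lie in $E$. We have $(E\cap E')^\circ=E^\circ\cap E'^\circ$, while $(E\cup E')^\circ$ exceeds $E^\circ\cup E'^\circ$ by a finite set. Since $C$ is atomless, $c$ satisfies (1) and (5). Also $(E\setminus D_n(z))^\circ$ increases to $E^\circ\setminus\{\beta(z)\}$, so

$$c(E\setminus D_n(z))\to c(E)\qquad\text{for every clopen }E\text{ and every }z\in\Gamma. \tag{6}$$

A *step function* is a map $f:\Gamma\to[0,1]$ that is constant on the cells of level $n$ for all large $n$. For such $n$, form a random set $R_n(f)$ by including each cell of level $n$ independently, with probability equal to the value of $f$ on it. Put $c_n(f)=\mathbb E\,c(R_n(f))$. This is the multilinear extension of $c$. The first lemma records its standard properties [Calinescu, Chekuri, Pál and Vondrák (2011) and Feige, Mirrokni and Vondrák (2011)].

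**LEMMA 2.1.** (i) *Let finitely many disjoint clopen sets be included independently in a random union. Split one of them into two clopen pieces and include the pieces independently, each with the original probability. Then the expected value of $c$ does not decrease.*

(ii) *The function $c_n$ is nondecreasing, and it is concave on the segment joining $f$ and $g$ whenever $f\le g$.*

PROOF. (i) Let $D$ and $D'$ be the pieces, $p$ the probability and $T$ the union of the other included sets. Given $T$, the expectation changes by

$$p(1-p)\,[c(T\cup D)+c(T\cup D')-c(T)-c(T\cup D\cup D')]\ge0.$$

(ii) As a function of the values of $f$ on the cells, $c_n$ is affine in each variable. Its first derivatives are nonnegative by monotonicity, and its mixed second derivatives are nonpositive by (1). $\square$

By (i), $c_n(f)$ increases to a limit $c^*(f)$. Note that $c^*(1_E)=c(E)$.

**LEMMA 2.2.** *For a constant function $t$, we have $c^*(t)=F_C(t)$. In particular, $F_C$ is nondecreasing and concave.*

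PROOF. The preimages under $\sigma$ of the cells of level $n$ partition $\Omega$, and $E^\circ\subset\sigma^{-1}E$. Hence $c_n(t)\le F_C(t)$.

Conversely, fix a Borel partition $A_1,\dots,A_m$ and $\eta>0$. By the capacitability theorem [Choquet (1959)], a regular capacity of a Borel set is the supremum of the capacities of its compact subsets. Choose compact $K_i\subset A_i$ with $C(K_i)\ge C(A_i)-\eta/m$. There is a clopen partition $E_1,\dots,E_m$ of $\Gamma$ with $\beta^{-1}K_i\subset E_i$. By (5), for every $I$,

$$C\Big(\bigcup_{i\in I}A_i\Big)\le C\Big(\bigcup_{i\in I}K_i\Big)+\eta\le c\Big(\bigcup_{i\in I}E_i\Big)+\eta.$$

Take expectations and split the $E_i$ into cells. Lemma 2.1(i) gives $F_C(t)\le c^*(t)+\eta$. The last assertion follows from Lemma 2.1(ii). $\square$

Submodular functions with small increments are known to concentrate [Vondrák (2010)]. In our setting even a point may have large capacity, so we must first show that the increments at a random set are usually small.

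**LEMMA 2.3.** *For every step function $f$, $\operatorname{Var}c(R_n(f))\to0$.*

PROOF. Write $R=R_n(f)$, and put $\Delta_D=c(R)-c(R\setminus D)$ for each cell $D$ of level $n$. Adding the cells of $R$ one at a time and using (5) gives $\sum_D\Delta_D\le c(R)\le1$. By the Efron–Stein inequality [Boucheron, Lugosi and Massart (2013), Theorem 3.1],

$$\operatorname{Var}c(R)\le\mathbb E\sum_D\Delta_D^2\le\mathbb E\max_D\Delta_D.$$

We may assume that $S=\{f>0\}$ is nonempty. Let $p$ be the least value of $f$ on $S$ and fix $\eta>0$.

Take $z\in S$. Choose $m_1$ so large that $O=D_{m_1}(z)$ lies in $S$ and $c(O)\le\inf_m c(D_m(z))+\eta$. Put $b=c(O)-2\eta$. By (6), there are $m_1<m_2<\cdots$ such that the disjoint sets $Z_j=D_{m_j}(z)\setminus D_{m_{j+1}}(z)$ satisfy $c(Z_j)\ge b$.

Fix an integer $J\ge1$, and let $n$ be so large that $O,Z_1,\dots,Z_{2J}$ are unions of cells of level $n$. Put $T_j=R\cap(Z_1\cup\dots\cup Z_j)$ and $X_j=c(T_j)$. By Lemma 2.1, the conditional mean of $X_j$ given $T_{j-1}$ can only decrease if we lower the inclusion probabilities in $Z_j$ to $p$ and then merge its cells. So, for $1\le j\le J$,

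$$\mathbb E(X_j-X_{j-1}\mid T_{j-1})\ge p\,[c(T_{j-1}\cup Z_j)-X_{j-1}]\ge p\,(b-X_{j-1})^+.$$

Summing, and using $X_{j-1}\le X_J\le1$, we get $\mathbb E(b-X_J)^+\le1/(pJ)$. The same bound holds for $X'_J=c(R\cap(Z_{J+1}\cup\dots\cup Z_{2J}))$.

Each cell $D\subset O$ of level $n$ misses at least one of these two groups of sets $Z_j$. By (5), simultaneously for all such $D$,

$$\Delta_D\le c(R\cap O)-c((R\cap O)\setminus D)\le c(O)-\min(X_J,X'_J)\le2\eta+(b-X_J)^++(b-X'_J)^+.$$

The compact set $S$ is covered by finitely many of the cells $O$, say $q$ of them, and $q$ does not depend on $J$. Cells outside $S$ have $\Delta_D=0$. Thus

$$\limsup_n\mathbb E\max_D\Delta_D\le2\eta+\frac{2q}{pJ}.$$

Let $J\to\infty$ and then $\eta\to0$. $\square$

The next lemma allows us to add one digit to $U$.

**LEMMA 2.4.** *Let $g_0,g_1$ be step functions and let $f=(g_0+g_1)/2$. Let $\xi_n:\Gamma\to\{0,1\}$ be constant on the cells of level $n$, with values given by independent fair coins. Put $g^{(n)}(z)=g_{\xi_n(z)}(z)$. Then*

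$$\mathbb E\,|c^*(g^{(n)})-c^*(f)|\to0.$$

PROOF. Take $n$ so large that $g_0$ and $g_1$ are constant on the cells of level $n$, and write $g=g^{(n)}$. If we first toss the coins and then draw $R_n(g)$, the resulting set has the law of $R_n(f)$. So $c_n(g)$ is a conditional expectation of a variable distributed as $c(R_n(f))$. Hence $\mathbb E\,c_n(g)=c_n(f)$ and, by Lemma 2.3, $\mathbb E|c_n(g)-c_n(f)|\to0$.

Now let $N\ge n$. Changing one coin changes $g$ by a constant on one cell, so the two resulting functions are comparable. By Lemma 2.1(ii) and Jensen's inequality, replacing $g$ by $f$ on that cell does not decrease the mean of $c_N$. Doing this for each cell gives $\mathbb E\,c_N(g)\le c_N(f)$, and therefore $\mathbb E\,c^*(g)\le c^*(f)$. Since $c^*(g)\ge c_n(g)$,

$$\mathbb E\,|c^*(g)-c_n(g)|\le c^*(f)-c_n(f)\to0.$$

The triangle inequality completes the proof. $\square$

PROOF OF THEOREM 2.1. We omit the index $j$ and write $F=F_C$. Each assertion is made for all $r$ capacities. Extend $F$ by 0 to the left of 0 and by $F(1)$ to the right of 1. Fix $\delta>0$ and put $\delta_k=\delta(1-2^{-k})$.

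We construct continuous maps $u_1,u_2,\dots$ from $\Gamma$ to $\{0,1\}$ such that, for every $\phi:\{0,1\}^k\to[0,1]$ with average $\bar\phi$,

$$F(\bar\phi-\delta_k)-\delta_k\le c^*(\phi(u_1,\dots,u_k))\le F(\bar\phi+\delta_k)+\delta_k. \tag{7}$$

For $k=0$ this is Lemma 2.2. Suppose it holds for $k$, and choose a positive integer $L$ with $1/L\le\delta_{k+1}-\delta_k$. There are finitely many functions $\phi:\{0,1\}^{k+1}\to\{0,1/L,\dots,1\}$. For each, let $\psi=(\phi(\cdot,0)+\phi(\cdot,1))/2$, so that $\bar\psi=\bar\phi$. Apply Lemma 2.4 with $g_i=\phi(u_1,\dots,u_k,i)$. For large $n$, some realization $u_{k+1}$ of $\xi_n$ satisfies

$$|c^*(\phi(u_1,\dots,u_{k+1}))-c^*(\psi(u_1,\dots,u_k))|\le1/L$$

for all these $\phi$ and all $r$ capacities. An arbitrary $\phi$ lies between its roundings down and up to multiples of $1/L$. Monotonicity of $c^*$ now gives (7) for $k+1$.

The map $u=(u_1,u_2,\dots):\Gamma\to\Gamma$ is continuous. Taking indicators in (7), we have for every clopen $E$

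$$F(\lambda(E)-\delta)-\delta\le c(u^{-1}E)\le F(\lambda(E)+\delta)+\delta. \tag{8}$$

Put $h=\beta\circ u$ and $U=h\circ\sigma$. Let $N$ be the countable set of values that $h$ takes on expansions of dyadic rationals. Fix $B\in\mathcal B$.

For a lower bound, choose a compact $K\subset B\setminus N$ with $\mu(K)\ge\mu(B)-\delta$, and clopen sets $E_n\downarrow\beta^{-1}K$. The compact sets $\beta(u^{-1}E_n)$ contain $(u^{-1}E_n)^\circ$ and decrease to $\beta(h^{-1}K)$. This last set contains no dyadic rational, so it lies in $\{U\in K\}$. By regularity, $C(U\in B)\ge\lim c(u^{-1}E_n)$.

For an upper bound, choose an open $O\supset B\cup N$ with $\mu(O)\le\mu(B)+\delta$, and clopen sets $E'_n\uparrow\beta^{-1}O$. If $U(\omega)\in B$, then $h$ maps each of the at most two expansions of $\omega$ into $O$. Hence $\omega\in(u^{-1}E'_n)^\circ$ for large $n$. By regularity, $C(U\in B)\le\lim c(u^{-1}E'_n)$.

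Combining these bounds with (8) gives

$$F(\mu(B)-2\delta)-\delta\le C(U\in B)\le F(\mu(B)+2\delta)+\delta.$$

Being bounded, nondecreasing and concave on $[0,\infty)$, the function $F$ is uniformly continuous on $[\varepsilon/2,\infty)$. So a small $\delta$ gives (4) for $\mu(B)\ge\varepsilon$.

Finally, suppose that $C$ is absolutely continuous with respect to $P$. The random union in (3) has mean $P$-measure $t$, so Markov's inequality gives

$$F(t)\le\sqrt t+\sup\{C(A):P(A)\le\sqrt t\}\to0\qquad(t\downarrow0).$$

Then $F$ is uniformly continuous on the whole line, and a small $\delta$ gives (4) for all $B$. $\square$

The function $F_C$ has an intrinsic description.

**COROLLARY 2.1.** *If $C$ is regular, atomless and 2-alternating, then for $0<t\le1$,*

$$F_C(t)=\sup_U\ \inf_{\mu(B)=t}C(U\in B).$$

PROOF. Theorem 2.1 shows that the right side is at least $F_C(t)$. For the converse, we may assume $t<1$, since $F_C(1)=C(\Omega)$. Fix $U$ and $s\in(t,1]$. Divide $\Omega$ into $n$ equal intervals and include each independently with probability $s$. With probability tending to 1, their union contains a set of measure $t$. Using the preimages of these intervals in (3), we get $F_C(s)\ge\inf_{\mu(B)=t}C(U\in B)$. Let $s\downarrow t$. $\square$

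REMARK. Suppose that $C(\Omega)=1$. The partition $\{A,A^c\}$ gives

$$2F_C(1/2)-1\ge\tfrac12\,[C(A)+C(A^c)-1].$$

Thus the symmetric capacity in (4) retains at least half of the largest gap between the upper and lower probabilities of $C$.

Two examples show that neither occurrence of $\varepsilon$ in (2) can be replaced by 0.

**EXAMPLE 2.1** (No exactly symmetric image). Fix an irrational $a\in(0,1)$, and let $P_\theta$ be uniform on the arc $[\theta,\theta+a)$ modulo 1. Put

$$C(A)=\int_0^1[2P_\theta(A)-P_\theta(A)^2]\,d\theta=2\mu(A)-\mu(A)^2-v(A),$$

where $v(A)=\int_0^1(P_\theta(A)-\mu(A))^2\,d\theta$. This capacity is 2-alternating and $C\le2\mu$.

Suppose that its image under $U$ is symmetric. Since $C(A)-C(A^c)=2\mu(A)-1$, the preimage of every set of measure $1/2$ has measure $1/2$. Let $A_n$ be the event that the $n$th binary digit of $U$ is 1. Then $A_n$ and $A_n\triangle A_m$, $m\ne n$, have measure $1/2$, so the functions $1_{A_n}-1/2$ are orthogonal. Hence $P_\theta(A_n)\to1/2$ for each $\theta$, and $v(A_n)\to0$. But $v(A_n)=3/4-C(A_n)$ does not depend on $n$. So $v(A_1)=0$, and $P_\theta(A_1)$ is constant in $\theta$. Differentiation shows that $A_1$ is almost invariant under rotation by $a$, contrary to ergodicity.

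**EXAMPLE 2.2** (Small sets). Let $X_n$ be uniform on $(0,1/n)$, and let $C(A)$ be the probability that the compact set $\{0,X_1,X_2,\dots\}$ meets $A$. Then $C$ is regular, atomless and 2-alternating. For any $U$, the event $\{U=y\}$ has capacity 1 when $y=U(0)$ and capacity 0 for all but countably many $y$.

## 3. Nearly independent families of uniform variables.

In this section random variables are defined on $(\Omega,\mathcal B,\mu)$, expectations are taken under $\mu$, and $\|\cdot\|$ is the $L^2$ norm. A *uniform variable* is a Borel map $\Omega\to\Omega$ that preserves $\mu$.

**THEOREM 3.1.** *For every $\eta>0$ there are families $\mathcal U_1,\mathcal U_2,\dots$ of uniform variables with the following properties:*

(i) *For every uniform variable $Z$ and every $k$, some Borel function of $Z$ belongs to $\mathcal U_k$.*

(ii) *If $V\in\mathcal U_k$, $W\in\mathcal U_l$ and $k\ne l$, then $|\mu(V\le s,\,W\le t)-st|\le\eta$ for all $s,t\in[0,1]$.*

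A *block sequence* in $\ell_2$ is an infinite sequence of nonzero, finitely supported vectors, each supported to the right of its predecessor. We use the following result of Odell and Schlumprecht (1994, Section 3), which is the heart of their proof that Hilbert space is arbitrarily distortable; see also Maurey (1995).

**PROPOSITION 3.1** (Odell and Schlumprecht). *For every $\gamma>0$ there are subsets $S_1,S_2,\dots$ of the unit sphere of $\ell_2$, each at distance 0 from the linear span of every block sequence, such that*

$$\sum_n|x_n|\,|y_n|\le\gamma\qquad\text{for }x\in S_k,\ y\in S_l,\ k\ne l. \tag{9}$$

We may assume that each $S_k$ actually meets the span of every block sequence. Indeed, apply the proposition with $\gamma/3$ and then add to $S_k$ all unit vectors within $\gamma/3$ of it.

Near orthogonality is much weaker than near independence. To pass from one to the other we attach to a random variable the sequence of norms of its martingale differences. The next lemma controls this sequence for all Lipschitz functions of one variable at once. Let $\Pi_n$ be conditional expectation given the dyadic intervals of length $2^{-n}$, and let $d_n=\Pi_n-\Pi_{n-1}$ for $n\ge1$. Let $\Phi$ be the standard normal distribution function.

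**LEMMA 3.1.** *Let $S$ be a set of unit vectors in $\ell_2$ that meets the span of every block sequence. Let $Z$ be a uniform variable, $0<\theta<1$ and $L\ge1$. There are $x\in S$ and a function $Y$ of finitely many binary digits of $Z$ such that:*

(a) *The distribution function of $Y$ is uniformly within $\theta/L$ of $\Phi$.*

(b) *For every $L$-Lipschitz $\phi:\mathbb R\to\mathbb R$, there is a mean-zero $X$ with*

$$\|\phi(Y)-\mathbb E\phi(Y)-X\|\le\theta\quad\text{and}\quad\|d_nX\|\le L|x_n|\ \text{ for all }n.$$

PROOF. We begin with a gliding hump selection, as in Bessaga and Pełczyński (1958). Code the digits of $Z$ as independent signs. They are orthonormal, so their images under any fixed $\Pi_n$ tend to 0. Put $\theta_i=2^{-i}\theta/(3L)$ and $n_0=0$. Choose distinct digits $r_i$ and integers $n_i>n_{i-1}$ alternately so that

$$\|\Pi_{n_{i-1}}r_i\|\le\theta_i,\qquad\|\psi-\Pi_{n_i}\psi\|\le\theta_{i+1}\|\psi\|_\infty \tag{10}$$

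for every function $\psi$ of $r_1,\dots,r_i$. The second requirement can be met because these functions form a finite-dimensional space. Put $\tilde r_i=(\Pi_{n_i}-\Pi_{n_{i-1}})r_i$. Then $\|r_i-\tilde r_i\|\le2\theta_i<1$.

Define $w_i\in\ell_2$ by $w_i(n)=\|d_nr_i\|$ for $n_{i-1}<n\le n_i$, and $w_i(n)=0$ otherwise. Its norm is $\|\tilde r_i\|\in(0,1]$. For an integer $m\ge1$, summing the $w_i$ in consecutive groups of $m$ gives a block sequence. So $S$ contains a finite sum $x=\sum a_iw_i$ whose coefficients are constant on each group. Since $x$ is a unit vector, $\sum a_i^2\ge1$. Put

$$b_i=a_i\Big/\Big(\sum_j a_j^2\Big)^{1/2},\qquad Y=\sum_ib_ir_i.$$

Then $\sum b_i^2=1$, $|b_i|\le|a_i|$ and $|b_i|\le m^{-1/2}$. In particular $\sum|b_i|^3\le m^{-1/2}$, and the Berry–Esseen theorem gives (a) if $m$ was chosen large enough.

For (b), reveal the signs one at a time. This gives the finite expansion

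$$\phi(Y)-\mathbb E\phi(Y)=\sum_i\psi_ir_i,$$

where $\psi_i$ is a function of $r_1,\dots,r_{i-1}$. It is half the change in the conditional mean of $\phi(Y)$ when $r_i$ changes from $-1$ to 1, so $|\psi_i|\le L|b_i|\le L$. Define

$$X=\sum_i(\Pi_{n_{i-1}}\psi_i)\,\tilde r_i.$$

By (10), the $i$th terms of these two sums differ in norm by at most $L\theta_i+2L\theta_i$. The total error is at most $\theta$.

The $i$th term of $X$ is the sum of $(\Pi_{n_{i-1}}\psi_i)\,d_nr_i$ over $n_{i-1}<n\le n_i$, and this summand lies in the range of $d_n$. Hence $X$ has mean zero and, for $n$ in this range,

$$\|d_nX\|=\|(\Pi_{n_{i-1}}\psi_i)\,d_nr_i\|\le L|a_i|\,w_i(n)=L|x_n|.\qquad\square$$

PROOF OF THEOREM 3.1. Assume $\eta\le1$. Put $\theta=\eta/6$ and $L=\theta^{-2}$, and take the sets $S_k$ with $\gamma=\theta/L^2$. Let $\mathcal H_k$ consist of the mean-zero $X\in L^2$ for which some $x\in S_k$ satisfies $\|d_nX\|\le L|x_n|$ for all $n$. If $X\in\mathcal H_k$, $X'\in\mathcal H_l$ and $k\ne l$, then by (9)

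$$|\langle X,X'\rangle|\le\sum_n\|d_nX\|\,\|d_nX'\|\le\theta.$$

Let $\mathcal U_k$ be the set of uniform variables $V$ such that, for every $s\in[0,1]$, the function $1_{\{V\le s\}}-s$ is within $3\theta$ of some member of $\mathcal H_k$.

To prove (ii), approximate $e=1_{\{V\le s\}}-s$ and $e'=1_{\{W\le t\}}-t$ in this way by $X$ and $X'$. Since $\|e'\|\le1/2$ and $\|X\|\le1/2+3\theta\le1$,

$$|\langle e,e'\rangle|\le\|e-X\|\,\|e'\|+\|X\|\,\|e'-X'\|+|\langle X,X'\rangle|\le6\theta=\eta.$$

To prove (i), apply Lemma 3.1 to $S_k$ and $Z$, and let $H$ be the distribution function of $Y$. From the unused digits of $Z$, form a uniform variable $Z'$ independent of $Y$. The randomized integral transform

$$V=H(Y-)+Z'\,[H(Y)-H(Y-)]$$

is uniform and is a Borel function of $Z$. By (a), $|V-\Phi(Y)|\le\theta/L$.

Given $s$, let $\chi$ equal 1 on $(-\infty,s]$, equal 0 on $[s+\theta^2,\infty)$ and be linear in between. Both $\chi$ and $\phi=\chi\circ\Phi$ are $L$-Lipschitz, and

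$$\|1_{\{V\le s\}}-\phi(Y)\|\le\|1_{\{V\le s\}}-\chi(V)\|+\|\chi(V)-\chi(\Phi(Y))\|\le2\theta.$$

Subtracting means does not increase this norm. By (b), $1_{\{V\le s\}}-s$ is within $3\theta$ of a member of $\mathcal H_k$. Thus $V\in\mathcal U_k$. $\square$

## 4. The coherent case.

Let $\mathcal F_0$ be the set of continuous $F:[0,1]\to[0,1]$ with $F(0)=0$ and $F(1)=1$ for which $F(t)/t$ and $(1-F(t))/(1-t)$ are nonincreasing on $(0,1)$. These are the continuous, doubly star-shaped functions of Kadane and Wasserman (1996) that vanish at 0. Each is nondecreasing, is subadditive and satisfies $F(t)\ge t$.

If $\mu\le C\le F\circ\mu$, then before any transformation the sets of measure $t$ have capacities in $[t,F(t)]$. The next theorem gives a capacity for which no transformation shortens this interval by more than $\varepsilon$.

**THEOREM 4.1.** *For every $F\in\mathcal F_0$ and $\varepsilon>0$, there is a coherent capacity $C$ with $\mu(A)\le C(A)\le F(\mu(A))$ for all $A\in\mathcal B$ and with the following properties:*

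(i) *For every Borel map $U:\Omega\to\Omega$ and every $t\in(0,1)$, there are $A,B\in\mathcal B$ such that*

$$\mu(A)=\mu(B)=t,\qquad C(U\in A)\ge F(t),\qquad C(U\in B)\le t+\varepsilon.$$

(ii) *If $U$ has a nonatomic law under $\mu$, then for every $G\in\mathcal F_0$ with $G\le F$ there is a uniform variable $V$, a Borel function of $U$, such that*

$$\sup_{0\le t\le1}|C(V\le t)-G(t)|\le\varepsilon.$$

PROOF. If $G\in\mathcal F_0$ and $G\le F$, then $0\le G(s+t)-G(s)\le F(t)$. These functions are therefore equicontinuous, and they contain a finite $\varepsilon/2$-net $G_1,\dots,G_m$ for the supremum norm. We may take $G_1=F$ and $G_2(t)=t$. Since $F(s)-s$ tends to 0 at both endpoints, there is an $\eta>0$ such that

$$(F(s)-s)\min\Big\{1,\frac{\eta}{s(1-s)}\Big\}\le\frac\varepsilon2,\qquad0<s<1. \tag{11}$$

Take the families of Theorem 3.1 for this $\eta$.

We use the two-valued densities from the proof of Theorem 3.1 of Kadane and Wasserman (1996), but only on selected events. For $k\le m$, $V\in\mathcal U_k$ and $0<s<1$, let $P_{k,V,s}$ have density $G_k(s)/s$ on $\{V\le s\}$ and $(1-G_k(s))/(1-s)$ elsewhere. Let $C$ be the upper envelope of these probabilities.

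Taking $k=2$ shows that $C\ge\mu$. The largest mass that $P_{k,V,s}$ gives to a set of measure $t$ is the height at $t$ of the broken line through $(0,0)$, $(s,G_k(s))$ and $(1,1)$. This line lies below $G_k$, so

$$P_{k,V,s}(A)\le G_k(\mu(A))\le F(\mu(A)). \tag{12}$$

Direct calculation also gives

$$P_{k,V,s}(A)=\mu(A)+\frac{G_k(s)-s}{s(1-s)}\,\kappa,\qquad\kappa=\mu(A\cap\{V\le s\})-s\mu(A), \tag{13}$$

and $|\kappa|\le s(1-s)$ for every $A$.

Let $l\le m$, $W\in\mathcal U_l$ and $0<t<1$, and take $A=\{W\le t\}$. If $k\ne l$, then $|\kappa|\le\eta$, so (11) and (13) give $P_{k,V,s}(A)\le t+\varepsilon/2$. If $k=l$, then (12) gives $P_{k,V,s}(A)\le G_l(t)$, with equality for $V=W$ and $s=t$. Since $G_l(t)\ge t$,

$$G_l(t)\le C(W\le t)\le G_l(t)+\varepsilon/2\qquad\text{for all }W\in\mathcal U_l. \tag{14}$$

This also holds at $t=0$ and $t=1$.

For (ii), the integral transform of $U$ is a uniform variable. By Theorem 3.1(i), each $\mathcal U_l$ contains a Borel function of it. Choose $G_l$ within $\varepsilon/2$ of $G$ and apply (14).

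For (i), let $N$ be the countable set of atoms of the law of $U$, and let $\Omega_0=\{U\notin N\}$. Let $\rho$ be the conditional law of $U$ given $\Omega_0$, or let $\rho=\mu$ if $\Omega_0$ is null. In either case $\rho$ is nonatomic. By Lyapunov's theorem, every Borel set can be bisected simultaneously for $\mu$ and $\rho$. Repeated bisection gives the binary digits of a Borel map $T:\Omega\to\Omega$ that is uniformly distributed under both.

Put $Z=T(U)$ on $\Omega_0$. On $\Omega\setminus\Omega_0$, let $Z$ be a Borel function that is conditionally uniform, or let $Z=0$ if that set is null. Then $Z$ is a uniform variable. Choose Borel maps $v,w:\Omega\to\Omega$ with $v(Z)\in\mathcal U_1$ and $w(Z)\in\mathcal U_2$. Both maps preserve $\mu$, so

$$A=\{v\circ T\le t\}\cup N\qquad\text{and}\qquad B=\{w\circ T\le t\}\setminus N$$

have measure $t$. Moreover, $\{U\in A\}\supset\{v(Z)\le t\}$ and $\{U\in B\}\subset\{w(Z)\le t\}$. Now apply (14) with $l=1$ and $l=2$. $\square$

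For example, take $F(t)=t+a\min\{t,1-t\}$ with $0<a<1$, and take $\varepsilon<a/2$. We obtain a coherent capacity that is not symmetrizable, although its generating densities all lie between $1-a$ and $1+a$. At the other extreme we have the following.

**COROLLARY 4.1.** *For every $\varepsilon\in(0,1)$ there is a coherent capacity $C$, generated by densities bounded by $1/\varepsilon$, with the following properties:*

(i) *Every image of $C$ gives capacity 1 to some set of measure $\varepsilon$ and capacity at most $2\varepsilon$ to some set of measure $\varepsilon$.*

(ii) *If $C_1,\dots,C_r$ are regular, atomless, 2-alternating capacities and $\Psi:[0,1]^r\to\mathbb R$ is continuous, then*

$$\sup_{A\in\mathcal B}|C(A)-\Psi(C_1(A),\dots,C_r(A))|\ge\tfrac12-\varepsilon.$$

PROOF. For (i), apply Theorem 4.1 with $F(t)=\min\{t/\varepsilon,1\}$. For (ii), call the supremum $d$ and fix $\delta>0$. By Theorem 2.1 and the uniform continuity of $\Psi$, there is a $U$ such that $\Psi(C_1,\dots,C_r)$ varies by at most $\delta$ over the events $\{U\in B\}$ with $\mu(B)=\varepsilon$. By (i), $1-2\varepsilon\le2d+\delta$. Let $\delta\to0$. $\square$

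The constant $1/2$ in (ii) is sharp, as the choice $\Psi\equiv1/2$ shows. Thus finite maxima, minima, mixtures and products of such 2-alternating capacities approximate $C$ hardly better than a constant does.

## 5. Conclusion.

Regular, atomless, 2-alternating capacities have an approximate integral transform, and finitely many of them have a common one. Coherent capacities need not have one, even when they are generated by bounded densities. This adds to the properties, such as the Huber–Strassen theorem, that follow from the 2-alternating condition and do not follow from coherence.

The condition is sufficient but not necessary, since a symmetric capacity that is not 2-alternating is trivially symmetrizable. We do not know how to characterize the symmetrizable coherent capacities. It would also be interesting to know whether a class of priors in ordinary statistical use can fail to be symmetrizable, and whether Theorem 3.1 has a proof that avoids the distortion theorem.

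## REFERENCES

BARTOŠOVÁ, D., CHODOUNSKÝ, D., CSIMA, B., HUBIČKA, J., KONEČNÝ, M., LAKERDAS-GAYLE, J., TODORCEVIC, S., UNGER, S. and ZUCKER, A. (2025). Oscillating subalgebras of the atomless countable Boolean algebra. arXiv:2505.22603.

BESSAGA, C. and PEŁCZYŃSKI, A. (1958). On bases and unconditional convergence of series in Banach spaces. *Studia Math.* **17** 151–164.

BOUCHERON, S., LUGOSI, G. and MASSART, P. (2013). *Concentration Inequalities*. Oxford Univ. Press.

CALINESCU, G., CHEKURI, C., PÁL, M. and VONDRÁK, J. (2011). Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.* **40** 1740–1766.

CHEW, S. H. and SAGI, J. S. (2008). Small worlds: modeling attitudes toward sources of uncertainty. *J. Econom. Theory* **139** 1–24.

CHOQUET, G. (1959). Forme abstraite du théorème de capacitabilité. *Ann. Inst. Fourier (Grenoble)* **9** 83–89.

DUBINS, L. E. and SPANIER, E. H. (1961). How to cut a cake fairly. *Amer. Math. Monthly* **68** 1–17.

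FEIGE, U., MIRROKNI, V. S. and VONDRÁK, J. (2011). Maximizing non-monotone submodular functions. *SIAM J. Comput.* **40** 1133–1153.

GIORDANO, T. and PESTOV, V. (2002). Some extremely amenable groups. *C. R. Math. Acad. Sci. Paris* **334** 273–278.

HUBER, P. J. and STRASSEN, V. (1973). Minimax tests and the Neyman–Pearson lemma for capacities. *Ann. Statist.* **1** 251–263.

KADANE, J. B. and WASSERMAN, L. (1996). Symmetric, coherent, Choquet capacities. *Ann. Statist.* **24** 1250–1264.

MAUREY, B. (1995). Symmetric distortion in $\ell_2$. In *Geometric Aspects of Functional Analysis. Oper. Theory Adv. Appl.* **77** 143–147. Birkhäuser, Basel.

ODELL, E. and SCHLUMPRECHT, T. (1994). The distortion problem. *Acta Math.* **173** 259–281.

VONDRÁK, J. (2010). A note on concentration of submodular functions. arXiv:1005.2791.

WASSERMAN, L. and KADANE, J. B. (1992). Symmetric upper probabilities. *Ann. Statist.* **20** 1720–1736.
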